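# At Most One Order of Robustness Is Free in Minimum Time Control of a Rate-Constrained Crane

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein and Singh found that, at certain displacements, the minimum time control of a crane with one undamped mode is robust to frequency errors although no robustness was requested. This paper studies how far that effect extends for the linear crane model with trolley velocity between zero and a fixed limit. A control profile has order $r$ if it places at least $r$ zeros on every modal pole. For any damped or undamped modes and any displacement, raising the order by two is shown to strictly increase the minimum time. For one undamped mode, raising it by one is free at infinitely many displacements, from every starting order. These displacements are the local extrema of the mean speed, and those of consecutive orders interlace. The time cost of each fixed order is also determined for long maneuvers. Coincidences of the robust and non-robust designs are then constructed for a dense set of undamped multi-mode plants, and for single modes with arbitrarily small positive damping. As the damping ratio $\zeta$ tends to zero, the latter occur only at normalized displacements asymptotic to $\frac23\zeta^{-1}\log\zeta^{-1}$.

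## 1. Introduction

Open-loop crane controllers suppress residual sway by placing zeros of the command on the poles of the payload. Singer and Seering [1] showed that repeating these zeros reduces the sensitivity to modal errors. Each repetition of their shaper adds half a period to the maneuver. Liu and Singh [2] and Pao and Singhose [3] imposed robustness directly in the time-optimal problem, and Lau and Pao [4] related minimum time shapers to time-optimal controls.

Stefanatos and Li [5] solved the non-robust problem for an undamped oscillator with a two-sided velocity bound. Keppler [6] recently solved it for a force bound. He derived the sensitivity of the maneuver time to the frequency, and showed that the displacements of least and greatest flexibility cost alternate. Both solutions concern simple zeros.

The closest work is that of Stein and Singh [7], who constrained the trolley velocity by $0\le v\le V_m$. For one undamped mode, they showed that a rectangular pulse cancels the sway at certain displacements. They also found numerically two displacements at which the non-robust optimum has double zeros and so equals the robust optimum, and they tested this effect experimentally. They report it only for a single undamped mode. This leaves open whether more than one order can be free, whether the effect recurs at higher orders, and whether it survives damping or additional modes.

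This paper addresses these questions for the same linear model and velocity constraint. Its contributions are: (1) a proof that two orders at every mode are never free, (2) for one undamped mode, a characterization of all displacements at which one order is free, (3) for that system, a lower bound on the cost of two orders with the best exponent, (4) coincidences with any number of undamped modes, and (5) coincidences with one lightly damped mode, together with the displacement they require.

Section 2 formulates the problem and proves the general bound. Section 3 treats one undamped mode, and Section 4 treats multiple modes and damping. Section 5 compares the results with the values reported in [7]. Two calculations are placed in the Appendix.

## 2. Robust Control

The plant has $m$ distinct pairs of poles $-\sigma_k\pm i\omega_k$, with $\sigma_k\ge0$ and $\omega_k>0$. Velocity is measured in units of $V_m$. A *profile* is a measurable function $v:[a,b]\to[0,1]$. Its duration is $T=b-a$, its displacement is $D=\int v$, and its idle time is $I=T-D$. Integrals without limits are over $[a,b]$.

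A profile has *order* $r$ if its Laplace transform has a zero of multiplicity at least $r$ at every pole. Equivalently, $\int vg=0$ for all $g$ in

$$E_r=\operatorname{span}\{t^le^{\sigma_kt}\cos\omega_kt,\ t^le^{\sigma_kt}\sin\omega_kt:\ 0\le l<r,\ 1\le k\le m\}.\tag{1}$$

Translation and differentiation map $E_r$ onto itself. Orders 1 and 2 are the non-robust and robust designs of [7]. Order 0 imposes no condition.

Let $T_r(D)$ be the least duration at order $r$ for a displacement $D>0$. Let $X_r(T)$ be the greatest displacement at order $r$ in time $T$. Convolving a pulse with $r$ two-impulse shapers [1] for each mode gives

$$T_r(D)\le D+r\sum_k\pi/\omega_k.\tag{2}$$

For a single mode, time is scaled so that $\omega_1=1$. A physical displacement $x_f$ then corresponds to $D=\omega_dx_f/V_m$, where $\omega_d$ is the damped frequency. The function $e^{\sigma_1t}\sin t\prod_{l=1}^{r-1}(l\pi-t)$ belongs to $E_r$ and is positive almost everywhere on $[0,r\pi]$. Hence

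$$r\pi\le T_r(D)\le D+r\pi.\tag{3}$$

The starting point is the classical duality of the Markov moment problem [8]. Write $J(g)=\int(1-g)_+$.

**Lemma 1.** *One has*

$$X_r(T)=\inf_{f\in E_r}J(f).\tag{4}$$

*If $X_r(T)>0$, the infimum is attained. Its minimizers, called multipliers, are locally bounded in $T$ and the poles, and $X_r$ is continuous in these data. The optimal profile is unique and equals $\mathbf 1_{\{f<1\}}$ for every multiplier $f$. It has finitely many switches and equals 1 near both ends. Conversely, a profile of order $r$ of the form $\mathbf 1_{\{f<1\}}$ with $f\in E_r$ is optimal. Finally, $T_r$ is the continuous, strictly increasing inverse of $X_r$ on $\{X_r>0\}$.*

*Proof.* The payoff $\int v(1-f)$ is affine and continuous in each variable, and the profiles form a convex, weak-* compact set. The minimax theorem [9] therefore allows $\max_v$ and $\inf_f$ to be exchanged, which gives Eq. (4).

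Suppose $X_r(T)>0$. Every nonzero $f\in E_r$ is analytic and orthogonal to a nonzero profile, so it is negative somewhere in $(a,b)$. By compactness, $\int(-f)_+$ is at least a positive multiple of the norm of the coefficients of $f$. This bound persists under small changes of the data. It gives attainment, local boundedness and continuity. Where $X_r$ vanishes it is also continuous, being a nonnegative infimum of continuous functions.

For $v$ of order $r$, we have $\int v=\int v(1-f)\le J(f)$. Since $f-1$ has finitely many zeros in $[a,b]$, equality holds exactly when $v=\mathbf 1_{\{f<1\}}$ almost everywhere. This proves uniqueness and the converse. If the optimal profile vanished near an end, a translate would be a second optimum. Thus it equals 1 near both ends, and $X_r$ is strictly increasing where positive. Equation (2) shows that $X_r$ is unbounded. ∎

By uniqueness, $T_{r+1}(D)=T_r(D)$ exactly when the optimal profile of order $r$ has order $r+1$. This will be called a *coincidence*.

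Let $v$ be optimal and let $f$ be a multiplier. Since $\{f=1\}$ has measure zero, bounded functions $g$ and $\eta$ satisfy

$$J(g)\ge D-\int vg,\qquad J(f+\eta)=D-\int v\eta+o(\|\eta\|_\infty).\tag{5}$$

Equation (4) can also be written as

$$I=\max_{f\in E_r}\Big[\int f-\int(f-1)_+\Big].\tag{6}$$

Let $t_j$ be the interior switch times. Put $\epsilon_j=1$ where the trolley stops and $\epsilon_j=-1$ where it restarts. Then $\epsilon_jf'(t_j)=|f'(t_j)|$, and every smooth $g$ satisfies

$$\int vg'=g(b)-g(a)+\sum_j\epsilon_jg(t_j).\tag{7}$$

This identity limits the robustness that can arise by coincidence.

**Theorem 1.** *For any set of modes, any $r\ge0$ and any $D>0$,*
$$T_{r+2}(D)>T_r(D).$$

*Proof.* Otherwise the optimal profile $v$ of order $r$ has order $r+2$. It is not a pulse, since $(1-e^{-sT})/s$ has only simple zeros. At each switch, $f-1$ has a zero of odd multiplicity. Let $l$ be the least of these multiplicities. Then $\epsilon_jf^{(l)}(t_j)\ge0$ for all $j$, with strict inequality for at least one. The function
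$$g(t)=(t-a)(b-t)f^{(l)}(t)$$
belongs to $E_{r+2}$, and Eq. (7) gives $\int vg'>0$. This contradicts $g'\in E_{r+2}$. ∎

## 3. Undamped System

For undamped modes we take $[a,b]=[-\phi,\phi]$, where $\phi=T/2$. The optimal profile is even by uniqueness, and convexity allows Eqs. (4) and (6) to be restricted to even $f$. In this section there is one mode, of frequency 1.

### 3.1 Location of the coincidences

Let $u_r=D/T_r(D)$ be the mean speed of the optimal maneuver, and let
$$C_r=\{D>0:\ T_{r+1}(D)=T_r(D)\}.$$
The set $C_0=\{2\pi,4\pi,\dots\}$ consists of the pulse solutions of [7].

**Theorem 2.** *Consider one undamped mode. For every $r\ge1$, the local maxima of $u_r$ are exactly the points of $C_{r-1}$, and its local minima are exactly the points of $C_r$. All these extrema are strict. For every $r\ge0$, the set $C_r$ is an unbounded sequence $d_{r,1}<d_{r,2}<\cdots$, and*

$$d_{r,k}<d_{r+1,k}<d_{r,k+1}\qquad(k\ge1).\tag{8}$$

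Thus each mean speed curve touches the curve above it at all its peaks and the curve below it at all its troughs.

*Proof.* The even functions in $E_r$ have the basis $e_l=t^l\cos(t+l\pi/2)$, $0\le l<r$, and $te_l'=le_l+e_{l+1}$. For an even multiplier $f$ of order $r\ge1$, let $\lambda$ be its coefficient of $e_{r-1}$. If $\lambda=0$, then $X_{r-1}(T)\le J(f)=D$, so $D\in C_{r-1}$. Also, $\int ve_r=0$ exactly when $D\in C_r$.

By Lemma 1, extrema of $u_r$ may be studied with $T$ as the variable. Rescaling time in Eq. (4) gives

$$T\,u_r\big|_{(1+\varepsilon)T}=\min_{f\in E_r,\ f\text{ even}}J\big(f((1+\varepsilon)\,\cdot)\big),\tag{9}$$

where $f((1+\varepsilon)t)=f+\varepsilon tf'+\tfrac12\varepsilon^2t^2f''+O(\varepsilon^3)$.

*Coincidences are strict extrema.* The points of $C_0$ are strict maxima of $u_1$, because they are the only points where $u_1=1$. Now let $D\in C_r$ with $r\ge1$, and define $K(f)=-\int vt^2f''$. Let $f$ be an even multiplier of order $r$. Since $v$ is orthogonal to $E_{r+1}$, Eq. (7) with $g=(\phi^2-t^2)f'$ gives

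$$K(f)=\sum_j(\phi^2-t_j^2)|f'(t_j)|\ge0.\tag{10}$$

We also have $K(f)=-\lambda\int ve_{r+1}$. Theorem 1 at order $r-1$ shows that $\lambda\ne0$, and at order $r$ it shows that $\int ve_{r+1}\ne0$. Hence $K>0$ on the compact set of even multipliers.

The minimizers $f_\varepsilon$ in Eq. (9) approach this set as $\varepsilon\to0$. The inequality in Eq. (5) therefore gives, for small $\varepsilon\ne0$,
$$T\,u_r\big|_{(1+\varepsilon)T}\ge D+\tfrac12\varepsilon^2K(f_\varepsilon)+O(\varepsilon^3)>D.$$
So $u_r$ has a strict minimum.

At order $r+1$, use the trial function $g=f-\varepsilon tf'$. It satisfies
$$g((1+\varepsilon)t)=f-\varepsilon^2\big(tf'+\tfrac12t^2f''\big)+O(\varepsilon^3).$$
The expansion in Eq. (5) gives
$$T\,u_{r+1}\big|_{(1+\varepsilon)T}\le D-\tfrac12\varepsilon^2K(f)+o(\varepsilon^2)<D.$$
So $u_{r+1}$ has a strict maximum.

*Extrema are coincidences.* Danskin's theorem [10] concerns $\min_f\Phi(\varepsilon,f)$ over a compact set, with $\Phi$ and $\partial_\varepsilon\Phi$ continuous. It states that the right and left derivatives are the least and greatest values of $\partial_\varepsilon\Phi$ over the minimizers. It applies to Eq. (9), because the multipliers are locally bounded and
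$$\Phi(\varepsilon,f)=\frac1{1+\varepsilon}\int_{-(1+\varepsilon)\phi}^{(1+\varepsilon)\phi}(1-f)_+.$$
At a multiplier, Eq. (5) gives $\partial_\varepsilon\Phi(0,f)=-\int vtf'=-\lambda\int ve_r$.

At a local extremum of $u_r$, zero lies between the two one-sided derivatives. The multipliers form a convex set, so one of them satisfies $\lambda\int ve_r=0$. Hence $D\in C_{r-1}\cup C_r$, and the previous step identifies the type of the extremum.

*Interlacing.* Assume that $C_r$ is an increasing unbounded sequence, as holds for $r=0$. A continuous function has a local minimum between any two strict local maxima, and a local maximum between any two strict local minima. Applied to $u_{r+1}$, this places exactly one point of $C_{r+1}$ in each interval $(d_{r,k},d_{r,k+1})$. By Eq. (3), $u_{r+1}\to0$ as $D\to0$. A minimum before $d_{r,1}$ would thus be preceded by another maximum, which is impossible. Induction completes the proof. ∎

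### 3.2 Long maneuvers

Let $H(R)$ be the mean of $(R\cos t-1)_+$ over a period. It is positive for $R>1$, satisfies $H(R)\ge R/\pi-1$, and has the expansion
$$H(1+\eta)\sim\kappa\eta^{3/2}\quad(\eta\downarrow0),\qquad\kappa=\frac{2\sqrt2}{3\pi}.$$

For $r=1$, put $f=\lambda\cos t$ in Eq. (6). The best value with $|\lambda|\le1$ is $2|\sin\phi|$. Taking $|\lambda|=1+\eta$ gains at most $2\eta-(T-2\pi)H(1+\eta)$, whose maximum is $O(T^{-2})$. Thus, with $T=T_1(D)$,

$$T-D=2|\sin(T/2)|+O(T^{-2}).\tag{11}$$

At higher orders the idle time tends to 2, and the order appears only in the next term.

**Theorem 3.** *Consider one undamped mode and fix $r\ge2$. As $D\to\infty$, the time $T=T_r(D)$ satisfies*

$$T=D+2+\gamma\Big(r-2+\Big|\cos\frac{T-r\pi}2\Big|\Big)^{4/3}T^{-2/3}+o(T^{-2/3}),\qquad\gamma=\frac65\Big(\frac{3\pi}{\sqrt2}\Big)^{2/3}.\tag{12}$$

*Proof.* Put $n=r-1$. Choose $\beta\in[-\pi/2,\pi/2]$ congruent to $(T-r\pi)/2$ modulo $\pi$, and write $c=\cos\beta$ and $s=\sin\beta$. It suffices to consider sequences along which $\beta$ converges. Let $S$ be the limit of $(n-1+c)^2$.

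The even functions in $E_r$ are $f=\pm\operatorname{Re}[(-i)^np(t/\phi)e^{it}]$, where $p$ is a complex polynomial with

$$\deg p\le n,\qquad p(-x)=(-1)^n\overline{p(x)}\quad(x\in\mathbb R).\tag{13}$$

With the appropriate sign, integration by parts gives

$$\int f=2\operatorname{Re}[e^{i\beta}p(1)]+O(\|p\|/T).\tag{14}$$

Call $p$ *admissible* if it satisfies Eq. (13), $|p|\le1$ on $[-1,1]$, and $p(1)=e^{-i\beta}$. The Appendix shows that the slope $|p|'(1)=\operatorname{Re}[e^{i\beta}p'(1)]$ of an admissible polynomial is at most $(n-1+c)^2$. It also gives an admissible $p_*$ with equality.

We first estimate the penalty $\int(f-1)_+$ near the ends. Suppose that $p$ stays bounded, $\delta\to0$, $\delta T\to\infty$, and $S'>0$ is fixed. Over one period, $p$ changes by $O(1/T)=o(\delta)$, so it may be frozen on each period. An envelope $|p(x)|=1+\delta-S'(1-|x|)$ near the two ends then contributes

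$$(1+o(1))\,T\kappa\int_0^{\delta/S'}(\delta-S'y)^{3/2}dy=(1+o(1))\frac{2\kappa T\delta^{5/2}}{5S'}.\tag{15}$$

A one-sided bound on the envelope gives the corresponding bound on this contribution. The maximum of $2\delta-2\kappa T\delta^{5/2}/(5S')$ is $\gamma(S'/T)^{2/3}$, attained at $\delta=(2S'/(\kappa T))^{2/3}$.

*Lower bound.* Using $p_*$ in Eq. (6) gives $I\ge2-O(1/T)$, which suffices if $S=0$. Otherwise fix $0<S'<S$.

For $n\ge2$, let $p_0=x(cx-is)$ if $n$ is even and $p_0=x(c-isx)$ if $n$ is odd. This polynomial is admissible and $|p_0|\le|x|$. For a small fixed $\theta>0$, the polynomial $q=(1-\theta)p_*+\theta p_0$ is admissible, has limiting slope greater than $S'$, and satisfies $|q|\le1-\theta(1-|x|)$. For $n=1$, the choice $q=p_*=cx-is$ has the same properties for small $\theta$.

Take $p=(1+\delta)q$ with the maximizing $\delta$. Then $|p|>1$ only where $1-|x|=O(\delta)$, and there $|p|\le1+\delta-S'(1-|x|)$. Equations (6), (14) and (15) give
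$$I\ge2+(\gamma-o(1))(S'/T)^{2/3}.$$

*Upper bound.* Let $p$ represent a multiplier. Freezing $p$ on each period gives
$$\int(f-1)_+=\phi\int_{-1}^1H(|p|)\,dx+O(\|p\|).$$
Since $I\ge0$, Eq. (14) implies $\int_{-1}^1H(|p|)\,dx=O(\|p\|/T)$. Hence $p$ stays bounded, and along a subsequence it converges to a polynomial of modulus at most 1 on $[-1,1]$. Because $I\ge2-o(1)$, Eq. (14) shows that this limit is admissible for the limiting $\beta$. Its slope is therefore at most $S$.

Write $|p(1)|=1+\delta$, so that $\delta\to0$, and fix $S'>S$. For large $T$, we have $|p(x)|\ge1+\delta-S'(1-|x|)$ in fixed neighborhoods of the ends. If $\delta T$ is bounded above, then $I\le2+O(1/T)$. If $\delta T\to\infty$, Eqs. (14) and (15) give
$$I\le2+(\gamma+o(1))(S'/T)^{2/3}.$$
Every subsequence has a further subsequence of one of these types. Letting $S'\to S$ in both bounds proves Eq. (12). ∎

**Corollary.** *Consider one undamped mode. For each $r\ge0$ there is $c_r>0$ such that*

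$$T_{r+2}(D)-T_r(D)\ge c_r(1+D)^{-2/3}\qquad\text{for all }D>0.\tag{16}$$

*For each fixed $r\ge1$, the exponent is best possible, and $d_{r,k}=(2k+r)\pi-2+o(1)$ as $k\to\infty$.*

*Proof.* The bound follows from Eq. (3) for small $D$, from Eqs. (11) and (12) for large $D$, and from Theorem 1 and continuity in between. At $D=d_{r,k}$ with $r\ge1$, the gap equals $T_{r+2}-T_{r+1}=O(D^{-2/3})$.

At these displacements, equating the expansions of orders $r$ and $r+1$ gives $T=D+2+o(1)$ and $\operatorname{dist}(T,\,r\pi+2\pi\mathbb Z)\to0$. Equation (8) fixes the multiple of $2\pi$, by induction from $d_{0,k}=2\pi k$. ∎

## 4. Generalization

### 4.1 Multiple modes

Theorem 2 suggests looking for a plant that is locally the hardest to move. This produces double zeros at all modes at once.

**Theorem 4.** *Let $m\ge2$, and let $0<\nu_1<\dots<\nu_m$ be linearly independent over $\mathbb Q$. For every sufficiently large $T$, there are undamped modes with $|\omega_k-\nu_k|\le4\pi/T$ whose optimal profile of order 1 and duration $T$ has order 2. In particular, plants with such a coincidence are dense among undamped $m$-mode plants.*

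*Proof.* Fix $T$. Suppose first that $X_1(T)=D>0$ has a local minimum as a function of $\omega=(\omega_1,\dots,\omega_m)$. Let $f=\sum\lambda_k\cos\omega_kt$ be a multiplier and put $F(\xi)=\int v\cos\xi t$. For frequencies $\omega'$ near $\omega$, Eqs. (4) and (5) give
$$D\le J\Big(\sum_k\lambda_k\cos\omega_k't\Big)=D-\sum_k\lambda_kF'(\omega_k)(\omega_k'-\omega_k)+o(|\omega'-\omega|).$$
Hence $\lambda_kF'(\omega_k)=0$ for each $k$.

If $\lambda_k=0$, then $f$ remains a multiplier when $\omega_k$ alone is perturbed, because $D\le X_1(T)\le J(f)=D$. The same $v$ then remains optimal, so $F$ vanishes on an interval. This is impossible for an entire function with $F(0)=D$. Thus $F'(\omega_k)=0$ for all $k$, and $v$ has order 2.

It remains to find a local maximum of $I$. Scale time so that $\nu_1=1$, and choose $\alpha_*\in(0,\pi/2)$ with $\sin\alpha_*>1/\nu_2$. Parameterize the frequencies by
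$$\omega_k\phi=2\pi\Big\lfloor\frac{\nu_k\phi}{2\pi}\Big\rfloor+\alpha_k,\qquad\alpha\in\mathcal B=[\alpha_*,\pi-\alpha_*]\times[0,\pi]^{m-1},$$
and put $s_k=\sin\alpha_k$. In Eq. (6), write $f=\cos\omega_1t+T^{-2}\sum_ky_k\cos\omega_kt$.

For bounded $y$, the inequality $f>1$ holds only at times $t=2\pi l/\omega_1+\tau$ with $l\in\mathbb Z$ and $\tau=O(1/T)$. There,
$$f-1=T^{-2}\Big(y_1+\sum_{k\ge2}y_k\cos\frac{2\pi l\omega_k}{\omega_1}\Big)-\frac{\omega_1^2\tau^2}2+O(T^{-3}).$$
For each nonzero integer vector $(q_2,\dots,q_m)$, the sum $\sum q_k\omega_k/\omega_1$ tends to a noninteger. By Weyl's criterion, the angles $(2\pi l\omega_k/\omega_1)_{k\ge2}$ therefore equidistribute, uniformly in $\alpha$.

Integrate over $\tau$ and sum over the $(1+o(1))T/(2\pi)$ values of $l$. After subtracting $2s_1/\omega_1$ and multiplying by $T^2$, the objective in Eq. (6) becomes $G(y)+o(1)$, where

$$G(y)=\sum_k\frac{2s_ky_k}{\nu_k}-\Pi(y),\qquad\Pi(y)=\kappa\,\mathbb E\Big(y_1+\sum_{k\ge2}y_k\cos\theta_k\Big)_+^{3/2}.\tag{17}$$

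Here the $\theta_k$ are independent uniform angles. The error is uniform for bounded $y$ and $\alpha\in\mathcal B$.

The function $\Pi$ is homogeneous of degree $3/2$ and vanishes only on the cone $y_1\le-\sum_{k\ge2}|y_k|$. On that cone, the linear part of $G$ is at most $2(s_1-1/\nu_2)y_1$, which is negative for $y\ne0$. By compactness, $G$ is uniformly negative on a sufficiently large sphere. The rescaled objectives are concave and vanish at $y=0$, so their maximizers lie inside this sphere for large $T$. Consequently,

$$I=\frac{2s_1}{\omega_1}+\frac{\Gamma(s)+o(1)}{T^2},\qquad\Gamma(s)=\max_yG(y),\tag{18}$$

uniformly on $\mathcal B$, and $\Gamma$ is continuous.

Fix $k\ge2$. The function $\Pi$ is convex, continuously differentiable and even in $y_k$. When $s_k=0$, $G$ therefore has a maximizer with $y_k=0$, and $\partial\Pi/\partial y_k=0$ there. Changing $s_k$ to 1 and slightly increasing $y_k$ gives a larger value. So $\Gamma$ strictly increases when $s_k$ changes from 0 to 1, by an amount bounded below over the other parameters.

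For large $T$, Eq. (18) shows that $I$ is not maximized on a face $\alpha_k\in\{0,\pi\}$ with $k\ge2$. It is not maximized on an $\alpha_1$ face either, since $I=2s_1+o(1)$. Its maximum over $\mathcal B$ is therefore interior. ∎

### 4.2 Underdamped system

Consider one mode with poles $-\sigma\pm i$, where $\sigma=\zeta/\sqrt{1-\zeta^2}>0$. In this section, a coincidence means $T_1(D)=T_2(D)$.

**Theorem 5.** *(i) Along every sequence of coincidences with $\sigma\to0^+$,*

$$\sigma D=\frac23\log\frac1\sigma+\log\log\frac1\sigma+O(1).\tag{19}$$

*(ii) For every sufficiently large integer $n$, there is a coincidence with $T=(2n+1)\pi+o(1)$ and $\sigma\sim\dfrac{\log n}{3\pi n}$.*

Thus sufficiently small positive damping removes all coincidences from any fixed bounded range of displacements. For suitable damping ratios they reappear at the scale of Eq. (19).

*Proof.* Let $0\ne f\in E_1$, and suppose that $v=\mathbf 1_{\{f<1\}}$ equals 1 near $a$ and $b$. Define
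$$\Sigma=\sum_j|f'(t_j)|,\qquad M=\sum_j(b-t_j)|f'(t_j)|.$$
The functions $f$, $tf$, $f'$ and $(b-t)f'$ span $E_2$. Substituting them in Eq. (7) shows that $v$ has order 2 exactly when, for some $\mu$,

$$f(a)=f(b)=\mu,\qquad\mu T=I,\qquad\Sigma=f'(a)-f'(b),\qquad M=Tf'(a).\tag{20}$$

By Lemma 1, these equations describe all coincidences.

Up to translation, $f=R(t)\cos t$ with $R(t)=Ae^{\sigma t}$. Each positive arch of $f$ is log-concave, so it contains at most one pause of the trolley. Since $f^2+(f'-\sigma f)^2=R^2$,

$$|f'(t_j)|=\sqrt{R(t_j)^2-1}+O(\sigma),\qquad |f'|=\sqrt{R^2-\mu^2}+O(\sigma\mu)\ \text{ at }a\text{ and }b.\tag{21}$$

Suppose that $\sigma\to0$ and $R(b)\to1$. Then $f''\to-1$ uniformly on the pauses, and integrating over them gives $I\sim\Sigma$. Put $\ell=\sigma^{-1}\log R(b)$, and suppose also that $\ell\to\infty$ and $\ell\le T$. The switches lie in $[b-\ell,b]$, two per period with a bounded number of exceptions. Riemann sums in Eq. (21) give

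$$I\sim\Sigma\sim\frac1\pi\int_0^\ell\sqrt{2\sigma(\ell-y)}\,dy=\kappa\sigma^{1/2}\ell^{3/2},\qquad M\sim\frac25\ell\,\Sigma.\tag{22}$$

*Part (i).* The Appendix excludes subsequences with $\sigma T\to0$. Hence $\sigma T$ is bounded away from zero and $T\to\infty$. Equation (3) gives $I\le\pi$, so $\mu\to0$.

We claim that $\sigma\to0$ and $T\to\infty$ force $R(b)\to1$. There is a pause, so $R(b)\ge1$. If $R(b)$ stayed away from 1, the last $N$ periods would contribute at least a fixed multiple of $NR(b)$ to $\Sigma$, for every large fixed $N$. This contradicts $\Sigma=f'(a)-f'(b)\le2(1+\sigma)R(b)$.

It follows that $\ell=o(T)$, $\Sigma=O(1)$ and $f'(a)=M/T\le\ell\Sigma/T\to0$. Equations (20) and (21) then give $\Sigma\to1$. Also $\ell\to\infty$, since bounded $\ell$ would give $\Sigma=O(\sqrt\sigma)$. Equation (22) now yields
$$\ell\sim\kappa^{-2/3}\sigma^{-1/3},\qquad Tf'(a)\sim\tfrac25\ell\to\infty.$$
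Because $T\mu\le\pi$, Eq. (21) gives $f'(a)\sim R(a)\sim e^{-\sigma T}$. Therefore
$$\sigma Te^{-\sigma T}\sim\tfrac25(\sigma/\kappa)^{2/3}.$$
Since $\sigma T$ is bounded away from zero, it must tend to infinity. Taking logarithms and using $0\le T-D\le\pi$ proves Eq. (19).

*Part (ii).* For $(x,y,z)\in[\frac12,2]^2\times[\frac12,\frac34]$, set
$$\sigma=\frac{z\log n}{2\pi n},\qquad\mu=\frac y{2\pi n},\qquad\log A=\Big(\frac{x\sigma}\kappa\Big)^{2/3}.$$
Near $-2\pi n-\pi/2$, the envelope is asymptotic to $n^{-z}$, which is much larger than $\mu$. Thus $Ae^{\sigma t}\cos t=\mu$ has simple roots $a=-2\pi n-\pi/2+o(1)$ and $b=\pi/2+o(1)$. They depend continuously on the parameters, with $f'(a)\sim n^{-z}$ and $f'(b)\to-1$.

Equation (22) applies, giving $I\to x$, $\Sigma\to x$ and $M=n^{1/3+o(1)}$. Uniformly on the parameter box,
$$\Big(\Sigma-f'(a)+f'(b),\ \ \mu T-I,\ \ \frac1{\log n}\log\frac M{Tf'(a)}\Big)\longrightarrow\Big(x-1,\ y-x,\ z-\frac23\Big).$$
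The map on the left is continuous, because a pause is born with zero length and zero end slopes. The limit is an invertible affine map with the interior zero $(1,1,\frac23)$. By Brouwer's fixed point theorem, the map on the left has a zero tending to this point. That zero solves Eq. (20). ∎

## 5. Comparison with Reported Results

The numbers in this section are illustrations and are not used in the proofs. In zone $n$ of [7], the undamped non-robust optimum has $n$ pauses of half-width $w$. With $\phi=(n-1)\pi+\psi$, its equations are
$$\sin\psi=n\sin w,\qquad D=2\phi-2nw.$$
The mean speed is $1-nw/\phi$, and it is stationary when
$$\phi\cos\psi=nw\cos w.$$

Theorem 2 shows that zone 1 has no coincidence of the robust and non-robust designs, and that every later zone has exactly one. For $n=2$ and $n=3$, these equations give $d_{1,1}\approx6.978$ and $d_{1,2}\approx13.438$.

With $V_m=240$ mm/s and a frequency of 1 Hz, the displacements are 266.5 mm and 513.3 mm, the two values found in [7]. At 0.6832 Hz, the first becomes 390.1 mm, the displacement used in that experiment. Theorem 2 further shows that the robust design has triple zeros at exactly one displacement between $d_{1,1}$ and $d_{1,2}$, and at no smaller one.

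## 6. Conclusions

For the linear crane with a non-reversing, speed-limited trolley, a minimum time profile never gains two orders of robustness at all modes. For one undamped mode, a gain of one order occurs infinitely often from every starting order. These coincidences are the extrema of the mean speed and form interlacing sequences. The robust and non-robust designs also coincide for suitably chosen undamped multi-mode plants and lightly damped single modes. In the limit of light damping, this requires maneuvers of length asymptotic to $\frac23\zeta^{-1}\log\zeta^{-1}$. How many orders an individual mode can gain within a multi-mode plant is not determined here.

## Appendix

### The polynomial inequality

The bound used in Theorem 3 reduces to a Markov inequality with the curved majorant $\sqrt{c^2+s^2x^2}$. That inequality goes back to Videnskii; see [11] for this subject. A direct proof is given here.

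With $x=\cos\theta$, define
$$p_*(x)=(c\cos\theta-is)\cos(n-1)\theta-\sin\theta\sin(n-1)\theta.$$
This is a polynomial satisfying Eq. (13), and $p_*(1)=e^{-i\beta}$. By the Cauchy–Schwarz inequality, its squared real part is at most $c^2\cos^2(n-1)\theta+\sin^2(n-1)\theta$. Hence $|p_*|\le1$. Differentiation gives the slope $(n-1+c)^2$.

Write any admissible polynomial as $p=U-iW$ with real polynomials $U$ and $W$. Equation (13) gives $\deg W\le n-1$. The slope is $cU'(1)+sW'(1)$. If $c=0$, the desired bound is Markov's inequality $|W'(1)|\le(n-1)^2\max_{[-1,1]}|W|$.

If $c>0$, put $Q=cU+sxW$. Then $\deg Q\le n$, $|Q|\le\sqrt{c^2+s^2x^2}$, and the slope of $p$ is $Q'(1)-s^2$. The polynomial corresponding to $p_*$ is
$$Q_*(\cos\theta)=\operatorname{Re}\big[e^{i(n-1)\theta}(\cos\theta+ic\sin\theta)\big].$$
The bracket has modulus $\sqrt{c^2+s^2x^2}$, and its argument increases from 0 to $n\pi$ on $[0,\pi]$. So $Q_*$ meets the majorant with sign $(-1)^k$ at points $1=x_0>\dots>x_n=-1$. The derivative at 1 of the $k$th Lagrange basis polynomial for these nodes also has sign $(-1)^k$. Interpolation gives $Q'(1)\le Q_*'(1)$, as required.

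### Exclusion of damped coincidences with $\sigma T\to0$

Suppose that such a sequence exists. Equation (3) gives $T\ge2\pi$ and $I\le\pi$, so $0<\mu\le\frac12$. Since $0\le M\le T\Sigma$, Eq. (20) gives $f'(a)\ge0\ge f'(b)$.

The interval $[a,b]$ meets $n\ge2$ positive arches of $f$. Choose the origin so that their centers are $\tau_k=(2k-n-1)\pi$, $1\le k\le n$. On these arches, $f=Ae^{\sigma t}|\cos t|$, with $A\ge1-o(1)$ and $R\sim A$. At both ends, $|\cos t|\sim\mu/A\le\frac12+o(1)$. The signs of $f'$ therefore place both $|a|$ and $b$ in $(\tau_n,\tau_n+\pi/2)$. On that interval, $\log(A|\cos t|/\mu)$ decreases with derivative $-\tan t$. It equals $\sigma|a|$ at $|a|$ and $-\sigma b$ at $b$, so $|a|<b$.

Let $h(t)=t\tan t$. Its derivative
$$h'(t)=\frac{t+\sin t\cos t}{\cos^2t}$$
is odd and is positive for $t>0$. Let $\mathcal P$ be the union of the pauses. If $t>0$ and $-t\in\mathcal P$, then $t\in\mathcal P$. Applying Eq. (7) to $g=t(f'-\sigma f)=-fh\in E_2$ and cancelling mirror images gives

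$$\int_{\mathcal Q}h'=\mu\int_{|a|}^bh',\qquad\mathcal Q=\{t>0:\ t\in\mathcal P,\ -t\notin\mathcal P\}.\tag{A-1}$$

Using $\log(A|\cos t|/\mu)$ as the variable on the right gives

$$\mu\int_{|a|}^bh'\le(1+o(1))\frac{2\sigma b(b+\frac12)A^2}{\sqrt{A^2-\mu^2}}.\tag{A-2}$$

After passing to a subsequence, there are two cases.

*The number $n$ is fixed.* Equations (20) and (21) give
$$n\sqrt{(A^2-1)_+}=\sqrt{A^2-\mu^2}+o(A),$$
so $A$ stays in a compact subset of $(1,\infty)$. Let $w=\arccos(1/A)$ and $t_\pm=\tau_n\pm w$. Up to endpoints, $\mathcal Q$ is given on the arches by $|\log(A|\cos t|)|<\sigma t$. It therefore contains intervals near $t_\pm$ of lengths asymptotic to $2\sigma t_\pm/\tan w$. Hence
$$\int_{\mathcal Q}h'\ge(1-o(1))\frac{2\sigma(t_+^2+t_-^2)}{\sin w\cos w}\ge(1-o(1))\frac{4n\sigma\tau_n^2A^2}{\sqrt{A^2-\mu^2}}.$$
Equations (A-1) and (A-2) imply $2n\tau_n^2\le(1+o(1))\,b(b+\frac12)$. But $b\le\frac32\tau_n$ and $b+\frac12\le2\tau_n$, which contradicts $n\ge2$.

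*The number $n$ tends to infinity.* The claim $R(b)\to1$ in the proof of Theorem 5 used only $\sigma\to0$ and $T\to\infty$. Thus $A\to1$, $\mu\to0$ and $I\sim\Sigma\to2$. The right side of Eq. (A-2) is $O(\sigma T^2)$.

Let $w_k$ be the length of the pause on arch $k$. In the coordinate $\xi=t-\tau_k$, that pause is
$$\{\xi:\ \sigma\xi+\log\cos\xi>-\log A-\sigma\tau_k\}.$$
So $w_k$ is nondecreasing in $k$, and $w_n\to0$. Near zero, the second derivative of $\sigma\xi+\log\cos\xi$ lies in $[-2,-1]$. At the ends of a superlevel interval of length $w$, its slope is therefore at most $2w$ in modulus. As the level is lowered, $w^2$ grows at rate at least 2.

For $\tau_k>0$ and $k'=n+1-k$, it follows that either $w_{k'}=0$ or $w_k^2-w_{k'}^2\ge4\sigma\tau_k$. In both cases, the measure of $\mathcal Q$ on arch $k$ is
$$w_k-w_{k'}\ge w_k\min(1,\ \sigma\tau_k/w_n^2).$$
The arches with $k>3n/4$ carry at least $I/4$ of the idle time. On them, $\tau_k\ge T/5$ and $h'\ge T/6$ for large $n$. Thus, for an absolute constant $c_0>0$,
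$$\frac1{\sigma T^2}\int_{\mathcal Q}h'\ge c_0\min\Big(\frac1{\sigma T},\ \frac1{w_n^2}\Big)\to\infty.$$
This contradicts Eqs. (A-1) and (A-2).
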